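# Maximal monotonicity for the precomposition with a linear operator: a proof by one separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a continuous linear mapping from a reflexive Banach space $X$ into a normed space $Y$, and let $T$ be a maximal monotone operator on $Y$. We give a short proof that $A^*\circ T\circ A$ is maximal monotone when the closedness condition of Boţ, Grad and Wanka holds and the image of $A$ meets the first projection of the domain of the Fitzpatrick function of $T$. The proof shows that the closure of the set in their condition meets an explicit solid paraboloid. It uses one separation of convex sets and one minimization of a distance, and needs no duality theorem, conjugate calculus or maximality criterion. The reflexivity of $Y$, assumed in the original theorem, is not required.

**Keywords.** Maximal monotone operator, Fitzpatrick function, closedness condition, separation theorem

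## 1 Introduction

The composition $A^*\circ T\circ A$ of a maximal monotone operator $T$ with a continuous linear mapping $A$ is monotone, but its maximality requires a qualification condition. The classical conditions, which go back to Rockafellar's sum theorem in reflexive spaces ([11]), are of interior-point type. Boţ, Grad and Wanka ([4, Theorem 1]) showed that, when both spaces are reflexive, a weaker closedness condition on the conjugate of the Fitzpatrick function suffices. Boţ, Csetnek and Wanka ([3]) extended this to $S+A^*\circ T\circ A$ and to other representative functions. Boţ and László ([5]) obtained a version for operators of Gossez type (D) in general Banach spaces. Without reflexivity the sum theorem itself fails, as recently shown by Yang ([16]; see also [2]).

The proofs of the closedness theorem that we know have two parts. The first converts the closedness condition into an exact formula for a conjugate function, by way of biconjugation ([4, Lemmas 1 and 2, Proposition 1], [5, Theorem 2.1]). The second deduces maximality from that formula. In [4], following Borwein ([1]), this is done with Fenchel's duality theorem and a surjectivity criterion involving the duality map. The shortest route known to us quotes instead the maximality criterion of Burachik and Svaiter ([7]) and Penot and Zălinescu ([10]), which in turn has a short proof from Fenchel's duality theorem ([12, Theorems 4.3 and 4.4]). Voisei's short proof of the sum theorem ([15]) concerns the interior-point condition, and also rests on Fenchel duality and on a representability theorem for sums.

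Here we replace both parts by one argument, carried out in the space where the closedness condition is stated. Let $E$ be the convex set occurring in that condition. To a pair that is monotonically related to $A^*\circ T\circ A$ we attach a solid paraboloid $K$. Fitzpatrick's inequality says that $K$ and $E$ cannot be strongly separated, so their distance is zero. By reflexivity some point of $K$ lies in the closure of $E$. The closedness condition, used as it stands, puts this point in $E$, and this forces the given pair into the graph.

Several ingredients are borrowed. The properties of the Fitzpatrick function, which we reprove, come from [9]. Combining this function with the squared norms is the idea of Simons and Zălinescu ([13]), also used in [1] and [4], and the last lines of our proof are the usual ones (cf. [12, Theorem 4.4(b)]). Tilting a vertical hyperplane is familiar from the proof of the Fenchel–Moreau theorem, and our compactness step is in the spirit of Dieudonné's theorem on differences of closed convex sets ([8]). Our contribution is to compare $K$ directly with $E$, which makes the intermediate conjugate formula and maximality criterion unnecessary.

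Section 2 collects the notation and the elementary facts we use. Section 3 contains the proof, a converse and the case of sums. A brief conclusion follows.

## 2 Preliminaries

All spaces are real, products carry the sum norm, and $\operatorname{cl}$ denotes the norm closure. We write $\langle y^*,y\rangle$ for the value of $y^*\in Y^*$ at $y\in Y$. We use two textbook facts.

**(F1)** ([6, Theorem 1.7], applied to $\{0\}$ and $\operatorname{cl}(K-E)$) *If $K$ and $E$ are nonempty convex subsets of a normed space and $\operatorname{dist}(K,E)>0$, then $\sup_E\ell<\inf_K\ell$ for some continuous linear functional $\ell$.*

**(F2)** ([6, Corollary 3.23]) *A continuous convex function on a nonempty closed convex subset of a reflexive Banach space attains its infimum if its sublevel sets are bounded.*

Since $\|a^*\|=\sup_{\|x\|\le1}\langle a^*,x\rangle$ and $\|a\|=\sup_{\|x^*\|\le1}\langle x^*,a\rangle$, we also have

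$$\inf_{x}\big\{\langle a^*,x\rangle+\tfrac12\|x\|^2\big\}=-\tfrac12\|a^*\|^2,\qquad \inf_{x^*}\big\{\langle x^*,a\rangle+\tfrac12\|x^*\|^2\big\}=-\tfrac12\|a\|^2. \tag{1}$$

**Definition 1.** ([4]) A set $M$ is *closed regarding* a subspace $Z$ if $\operatorname{cl}(M)\cap Z=M\cap Z$.

**Definition 2.** Let $Y$ be a normed space and let $T:Y\to2^{Y^*}$ have graph $G(T)$. A pair $(y,y^*)$ is *monotonically related* to $T$ if $\langle y^*-b^*,y-b\rangle\ge0$ for all $(b,b^*)\in G(T)$. The operator $T$ is *monotone* if every pair in $G(T)$ has this property, and *maximal monotone* if, moreover, no other pair has it.

A maximal monotone operator has a nonempty graph. Its *Fitzpatrick function* and the conjugate of that function are

$$\varphi_T(y,y^*)=\sup_{(b,b^*)\in G(T)}\big\{\langle y^*,b\rangle+\langle b^*,y\rangle-\langle b^*,b\rangle\big\},$$

$$\varphi_T^*(y^*,y)=\sup_{(b,b^*)\in Y\times Y^*}\big\{\langle y^*,b\rangle+\langle b^*,y\rangle-\varphi_T(b,b^*)\big\}.$$

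Both are convex and lower semicontinuous. We always regard $\varphi_T^*$ as a function on $Y^*\times Y$, which for reflexive $Y$ is the whole dual of $Y\times Y^*$.

**Lemma 1.** (cf. [9]) *If $T$ is maximal monotone on a normed space $Y$, then for all $(y,y^*)\in Y\times Y^*$*

$$\langle y^*,y\rangle\le\varphi_T(y,y^*)\le\varphi_T^*(y^*,y).$$

*Both inequalities are equalities on $G(T)$, and the first is strict outside $G(T)$.*

**Proof.** We have $\varphi_T(y,y^*)=\langle y^*,y\rangle-\inf_{(b,b^*)\in G(T)}\langle y^*-b^*,y-b\rangle$. The infimum is zero on $G(T)$ and, by maximality, negative elsewhere. Restricting the supremum that defines $\varphi_T^*$ to $G(T)$ now gives $\varphi_T^*(y^*,y)\ge\varphi_T(y,y^*)$. Finally, if $(y,y^*)\in G(T)$, the definition of $\varphi_T(b,b^*)$ shows that every term of that supremum is at most $\langle y^*,y\rangle$. $\square$

## 3 Maximal monotonicity for the precomposition with a linear operator

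Unless stated otherwise, $X$ is a reflexive Banach space, $Y$ is a normed space, $A:X\to Y$ is linear and continuous, and $T$ is maximal monotone on $Y$. The operator $T_A=A^*\circ T\circ A$ is monotone, because $\langle A^*y_1^*-A^*y_2^*,x_1-x_2\rangle=\langle y_1^*-y_2^*,Ax_1-Ax_2\rangle$.

### 3.1 Maximal monotonicity for $T_A$

Consider the nonempty convex set

$$E=(A^*\times\mathrm{id}_Y\times\mathrm{id}_{\mathbb R})(\operatorname{epi}\varphi_T^*)=\{(A^*y^*,y,r):\varphi_T^*(y^*,y)\le r\}\subseteq X^*\times Y\times\mathbb R.$$

The hypotheses of [4] are the following (see Remark 1 concerning the first).

$(CQ_0)$ $\quad\varphi_T(Au_0,v_0^*)<+\infty$ for some $(u_0,v_0^*)\in X\times Y^*$.

$(CQ)$ $\quad E$ is closed regarding the subspace $X^*\times\operatorname{Im}(A)\times\mathbb R$.

**Theorem 1.** *If $(CQ_0)$ and $(CQ)$ hold, then $T_A$ is maximal monotone.*

**Proof.** Let $(z,z^*)$ be monotonically related to $T_A$. The function

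$$k(x,x^*)=\langle x^*,z\rangle+\langle z^*,x\rangle-\langle z^*,z\rangle-\tfrac12\|x-z\|^2-\tfrac12\|x^*-z^*\|^2$$

is concave and continuous on $X\times X^*$, and

$$\langle x^*,x\rangle-k(x,x^*)=\langle x^*-z^*,x-z\rangle+\tfrac12\|x-z\|^2+\tfrac12\|x^*-z^*\|^2\ge0. \tag{2}$$

Define the convex sets

$$H=\{(x,x^*,r):r\le k(x,x^*)\},\qquad K=\{(x^*,Ax,r):(x,x^*,r)\in H\}.$$

*Step 1: the basic inequality.* For $(u,v^*)\in X\times Y^*$ put $u^*=A^*v^*$ and

$$\ell_{u,v^*}(x^*,y,r)=\langle x^*,u\rangle+\langle v^*,y\rangle-r.$$

We claim that

$$\inf_K\ell_{u,v^*}=k(u,u^*)\le\langle v^*,Au\rangle\le\varphi_T(Au,v^*)=\sup_E\ell_{u,v^*}. \tag{3}$$

The first equality follows from (1) and the identity

$$\begin{aligned}\ell_{u,v^*}\big(x^*,Ax,k(x,x^*)\big)={}&\langle u^*,z\rangle+\langle z^*,u\rangle-\langle z^*,z\rangle\\&+\langle u^*-z^*,x-z\rangle+\tfrac12\|x-z\|^2\\&+\langle x^*-z^*,u-z\rangle+\tfrac12\|x^*-z^*\|^2.\end{aligned} \tag{4}$$

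The two inequalities come from (2) and Lemma 1. For the last equality, the definition of $\varphi_T^*$ gives $\ell_{u,v^*}\le\varphi_T(Au,v^*)$ on $E$. Conversely, by Lemma 1, $E$ contains the points $(A^*b^*,b,\langle b^*,b\rangle)$ with $(b,b^*)\in G(T)$, and the supremum of $\ell_{u,v^*}$ over these is $\varphi_T(Au,v^*)$.

For $\ell_0=\ell_{u_0,v_0^*}$, all terms in (3) are finite by $(CQ_0)$.

*Step 2: $\operatorname{dist}(K,E)=0$.* Otherwise (F1) gives a functional $\ell$ with $\sup_E\ell<\inf_K\ell$. As $X$ is reflexive, it has the form

$$\ell(x^*,y,r)=\langle x^*,u\rangle+\langle v^*,y\rangle-\lambda r.$$

Here $\lambda\ge0$, since $E$ is stable under increasing $r$. Because $\sup_E\ell_0$ and $\inf_K\ell_0$ are finite, the strict inequality persists for $\ell+\varepsilon\ell_0$ when $\varepsilon>0$ is small. Dividing this functional by $\lambda+\varepsilon$, we contradict (3).

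*Step 3: $K$ meets $\operatorname{cl}(E)$.* The function $d(x,x^*,r)=\operatorname{dist}((x^*,Ax,r),E)$ is convex and continuous on the closed convex subset $H$ of the reflexive space $X\times X^*\times\mathbb R$. On each of its sublevel sets the quantity

$$\ell_0(x^*,Ax,r)\le\sup_E\ell_0+\|\ell_0\|\,d(x,x^*,r)$$

is bounded above. Since $r\le k(x,x^*)$, identity (4) shows that $x$ and $x^*$ are bounded there. Then $r$ is bounded as well, from above through $k$ and from below through $\ell_0$. By (F2) and Step 2, $d$ vanishes somewhere on $H$. Thus there are $x$, $x^*$ and $r$ with

$$(x^*,Ax,r)\in\operatorname{cl}(E),\qquad r\le k(x,x^*)\le\langle x^*,x\rangle. \tag{5}$$

*Step 4: conclusion.* By $(CQ)$ this point lies in $E$, so $x^*=A^*y^*$ for some $y^*$ with $\varphi_T^*(y^*,Ax)\le r$. Lemma 1 and (5) give

$$\langle x^*,x\rangle=\langle y^*,Ax\rangle\le\varphi_T(Ax,y^*)\le r\le k(x,x^*)\le\langle x^*,x\rangle.$$

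Equality holds throughout. Hence $y^*\in T(Ax)$, so $(x,x^*)\in G(T_A)$, and both sides of the identity in (2) vanish. But $\langle x^*-z^*,x-z\rangle\ge0$ by the choice of $(z,z^*)$. Therefore $(z,z^*)=(x,x^*)\in G(T_A)$. $\square$

*Remark 1.* Let $\mathrm{pr}_1$ denote the projection onto the first factor. Condition $(CQ_0)$ says that $A^{-1}(\mathrm{pr}_1(\operatorname{dom}\varphi_T))\ne\emptyset$. The preprint version of [4] prints its standing assumption with $A$ in place of $A^{-1}$. This is a misprint, as the spaces involved and the special case in [4, Section 3.2] show. The assumption cannot be omitted: for $X=Y=\mathbb R$, $A=0$ and $G(T)=\{1\}\times\mathbb R$, the set $E=\{0\}\times\{1\}\times\mathbb R$ is closed, while $G(T_A)$ is empty. Also, since $E$ is convex, $(CQ)$ is unchanged if the weak topology is used. Thus Theorem 1 contains [4, Theorem 1] in full.

The proof shows exactly how much closedness is needed. The following characterization is in the spirit of the representability criteria in [14].

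**Corollary 1.** *The operator $T_A$ is maximal monotone if and only if $(CQ_0)$ holds and $E$ contains every point $(x^*,Ax,r)\in\operatorname{cl}(E)$ with $r\le\langle x^*,x\rangle$.*

**Proof.** The condition is sufficient because $(CQ)$ was applied only to the point in (5).

Conversely, let $T_A$ be maximal monotone. Its graph is nonempty, so $(CQ_0)$ holds by Lemma 1. Let $(x^*,Ax,r)\in\operatorname{cl}(E)$ with $r\le\langle x^*,x\rangle$. Whenever $v^*\in T(Au)$, we have $\ell_{u,v^*}\le\varphi_T(Au,v^*)=\langle v^*,Au\rangle$ on $E$, hence on $\operatorname{cl}(E)$. This yields

$$\langle x^*-A^*v^*,x-u\rangle\ge\langle x^*,x\rangle-r\ge0.$$

By maximality, $x^*=A^*y^*$ for some $y^*\in T(Ax)$. Taking $(u,v^*)=(x,y^*)$ gives $r=\langle y^*,Ax\rangle=\varphi_T^*(y^*,Ax)$, so $(x^*,Ax,r)\in E$. $\square$

### 3.2 Maximal monotonicity for the sum of two maximal monotone operators

As in [4], sums are a special case. For maximal monotone operators $T_1$ and $T_2$ on $X$, the closedness condition reads

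$(CQ^s)$ $\quad\{(x^*+y^*,x,y,r):\varphi_{T_1}^*(x^*,x)+\varphi_{T_2}^*(y^*,y)\le r\}$ is closed regarding $X^*\times\Delta_X\times\mathbb R$,

where $\Delta_X=\{(x,x):x\in X\}$.

**Theorem 2.** ([4, Theorem 2]) *Let $T_1$ and $T_2$ be maximal monotone operators on a reflexive Banach space $X$. If $\mathrm{pr}_1(\operatorname{dom}\varphi_{T_1})\cap\mathrm{pr}_1(\operatorname{dom}\varphi_{T_2})\neq\emptyset$ and $(CQ^s)$ holds, then $T_1+T_2$ is maximal monotone.*

**Proof.** Take $Y=X\times X$, $Ax=(x,x)$ and $T(x,y)=T_1(x)\times T_2(y)$. Then $T$ is monotone and $T_A=T_1+T_2$. If $((x,y),(x^*,y^*))$ is monotonically related to $T$, then

$$\varphi_{T_1}(x,x^*)+\varphi_{T_2}(y,y^*)\le\langle x^*,x\rangle+\langle y^*,y\rangle,$$

so this pair lies in $G(T)$ by Lemma 1. Hence $T$ is maximal monotone. The suprema defining $\varphi_T$ and $\varphi_T^*$ split into the corresponding suprema for $T_1$ and $T_2$. The two hypotheses are therefore $(CQ_0)$ and $(CQ)$, and Theorem 1 applies. $\square$

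*Remark 2.* Yang's recent preprint shows that the reflexivity of $X$, unlike that of $Y$, cannot be dropped. By [16, Corollary 2], there are a maximal monotone operator $T_1$ on $c_0$ and a nonzero $g\in c_0^*$ such that $T_1+T_2$ is not maximal, where $T_2(x)=\langle g,x\rangle g$. The operator $T_2$ is maximal monotone and everywhere defined, so the domain condition of Theorem 2 holds. A direct calculation gives $\varphi_{T_2}^*(y^*,y)=\langle g,y\rangle^2$ if $y^*=\langle g,y\rangle g$, and $+\infty$ otherwise. The set in $(CQ^s)$ is therefore

$$\{(w^*,x,y,r):\varphi_{T_1}^*(w^*-\langle g,y\rangle g,x)+\langle g,y\rangle^2\le r\},$$

which is closed by lower semicontinuity.

## 4 Conclusions

The theorem of Boţ, Grad and Wanka follows from the chain of inequalities (3), the separation theorem and the existence of a minimizer of a distance function. Apart from the textbook facts (F1), (F2) and the dual description of the norm, everything used has been proved above. The argument needs only the domain space $X$ to be reflexive. In that setting it also identifies the part of the closedness condition which, together with $(CQ_0)$, is necessary and sufficient for the maximal monotonicity of $A^*\circ T\circ A$.
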